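\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\dd}{\mathrm d}
\newcommand{\dH}{d_{\mathrm{Hell}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\eps}{\varepsilon}

\title{Stability estimates for the optimal experiment\\ in relaxed Bayesian design with Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

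\begin{document}
\maketitle

\begin{abstract}
We consider Bayesian optimal experimental design for non-linear inverse problems with additive Gaussian noise, where the expected information gain is maximized over a closed convex set of design measures of fixed mass. The prior is arbitrary, and the observation map is only assumed to be mean-square continuous on a compact design space. We prove that this problem is well-posed: all optimal designs produce the same distribution of posteriors, and a design whose utility is within $\eps$ of the optimum produces nearly the same one. More precisely, the joint laws of $n$ posterior samples are within Hellinger distance $n\sqrt{12\eps}$, whatever the model, the dimension and the noise level. Consequently, designs optimized for a surrogate with Kullback--Leibler error $\psi$ converge in this sense at the rate $\psi^{1/4}$. No uniqueness or non-degeneracy of the maximizer is assumed, and the rate is sharp. We deduce estimates for other Bayes risks and, up to an explicit rounding error, for exact placements of finitely many sensors.
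\end{abstract}

\section{Introduction}

An experiment has to be chosen before its data are seen, and it is usually chosen with an imperfect model and an inexact optimizer. The experimenter therefore needs to know whether a more accurate computation would have recommended an essentially different experiment. For Bayesian inference itself the corresponding question has a general answer: under mild conditions the posterior exists, is unique and depends continuously on the model \citep{Stu10}. This paper gives an answer of the same kind for Bayesian \emph{optimal experimental design} (OED) with Gaussian noise.

Let $X$ be the unknown, $\mu_0$ its prior and $\mu^Y$ the posterior given the data $Y$. A design $\xi$ is rated by its expected information gain
\begin{equation}\label{eq:U}
U(\xi)=\E\,\KL(\mu^Y\,\|\,\mu_0),
\end{equation}
where $Y$ is generated under $\xi$; see \citet{CV95}, \citet{Ale21} and \citet{HJM24}. We have in mind inverse problems in which $X$ is a function, the data depend non-linearly on $X$, and the posterior may be far from Gaussian.

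The stability of this problem was studied by \citet{DHR23}. They proved that a surrogate likelihood with Kullback--Leibler error $\psi$ changes $U$ by $\mathcal O(\sqrt\psi)$ uniformly in the design, and that limit points of surrogate maximizers are maximizers of $U$. They left the rate of convergence of the optimal designs as an open problem. Estimates for the values of other utilities have since been obtained by \citet{HMR25} and \citet{WLY26}. To pass from values to maximizers, one normally assumes that the maximizer is unique and non-degenerate. This is hard to verify in a non-linear model, and symmetry often makes it false.

The classical linear theory avoids that assumption. It relaxes a list of measurement locations to a measure, and it compares designs through their information matrices. The optimal measure need not be unique, but the optimal information matrix is, because $\log\det$ is strictly concave \citep{KW60,Puk06}. Along these lines, \citet{NPVW19} obtained discretization error estimates for optimal Fisher matrices in linearized problems with finitely many parameters. A relaxation of the same type for linear Bayesian inverse problems is studied by \citet{MDH26}. For non-linear models, it follows from \citet{PP09} that $U$ is still concave in the design measure. However, there is in general no information matrix, and the Hessian of $U$ can be arbitrarily small.

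We show that a suitable substitute for the information matrix is the joint law of the unknown and a few posterior samples. Measured by the Hellinger distance between these laws, the expected information gain is strongly concave with a universal constant. To our knowledge, neither this inequality nor a convergence rate for optimal designs that is free of non-degeneracy assumptions was known for the exact information gain of general non-linear models.

\subsection{Our contribution}

All results concern non-adaptive designs and additive Gaussian noise. We write $\Lambda_n(\xi)$ for the joint law of $n$ samples drawn from the same posterior under the design $\xi$.

\begin{itemize}
\item For every prior and every square-integrable observation map we prove that
\[
\dH^2\big(\Lambda_n(\xi_0),\Lambda_n(\xi_1)\big)\le 12n^2\Big[2U\Big(\frac{\xi_0+\xi_1}{2}\Big)-U(\xi_0)-U(\xi_1)\Big]
\]
(Theorem \ref{thm:main}).
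\item For a closed convex class of design measures and a mean-square continuous observation map (Assumption \ref{ass}), we deduce that the optimal experiment exists, is unique and is close to every nearly optimal one (Theorem \ref{thm:wellposed}). Surrogate-optimal designs converge to it at the rate $\psi^{1/4}$ (Theorem \ref{thm:rate}). This answers the question of \citet{DHR23} for relaxed designs with Gaussian noise.
\item In the same setting, a design that loses $\eps$ in information gain changes least squares risks by $\mathcal O(\eps^{1/2})$, given fourth moments. It changes the risk of a bounded decision problem with $k$ actions by $\mathcal O(\eps^{1/4}\sqrt{\log 2k})$ (Theorem \ref{thm:risk}). For bounded observation maps we also estimate the design measures themselves, in a kernel seminorm (Proposition \ref{prop:measure}).
\item The estimates extend to exact placements of $m$ sensors with an explicit rounding error. This error is $\mathcal O(m^{-1})$ up to logarithms when the observation map has exponentially accurate low-rank approximations (Theorem \ref{thm:exact}).
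\item Examples show that the powers of $n$, $\eps$ and $\psi$ in the Hellinger and risk bounds are sharp. They also show that no rate holds for a single sensor without relaxation, and that well-posedness can fail if a least squares risk is optimized in place of $U$.
\end{itemize}

\subsection{Structure of the paper}

Section \ref{sec:prelim} fixes notation and collects standard facts. Section \ref{sec:stability} states and proves the main theorems. Section \ref{sec:conseq} applies them to other utilities, to design measures and to exact designs. Section \ref{sec:examples} contains the examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Distances between measures}

Throughout, $\X$ is a separable Banach space and $X\sim\mu_0$, where $\mu_0$ is a Borel probability measure on $\X$. The letters $C$ and $c$ denote positive universal constants.

For probability measures $P,P'$ with densities $p,p'$ with respect to a common measure, let
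\[
\dTV(P,P')=\frac12\int|p-p'|,\qquad \dH^2(P,P')=\frac12\int\big(\sqrt p-\sqrt{p'}\big)^2 .
\]
Then $\dH^2\le\dTV\le\sqrt{\KL/2}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\Big|\int F\,\dd P-\int F\,\dd P'\Big|\le 2\,\dH(P,P')\Big(\int F^2\,\dd(P+P')\Big)^{1/2}.
\end{equation}

The probability measures $\nu\ll\mu_0$ form a Polish space under $\dTV$. For two laws $\Pi,\Pi'$ on this space, let
\[
\W(\Pi,\Pi')=\inf\E\,\dTV(\nu,\nu'),
\]
where the infimum is over couplings of $\nu\sim\Pi$ and $\nu'\sim\Pi'$. By Kantorovich--Rubinstein duality, this is the supremum of $\int\Phi\,\dd(\Pi-\Pi')$ over all $\Phi$ that are $1$-Lipschitz for $\dTV$.

For a countable class $\F$ of Borel functions $\X\to[0,1]$, put $\|\nu-\nu'\|_\F=\sup_{f\in\F}|\int f\,\dd(\nu-\nu')|$ and
\[
V(\F)=\sup_{\nu,\,n}\ \sqrt n\,\big(\E\|\hat\nu_n-\nu\|_\F^2\big)^{1/2},
\]
where $\hat\nu_n$ is the empirical measure of $n$ independent samples from $\nu$. The next lemma follows from \citet[Theorems 2.6.4 and 2.14.1]{VW96} and, for the Vapnik--Chervonenkis dimension in (ii), from \citet{Dud78}.

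\begin{lemma}\label{lem:emp}
{\rm (i)} If $\F$ has $k$ elements, then $V(\F)\le C\sqrt{\log 2k}$.
{\rm (ii)} If $\F$ consists of indicators of sets $\{g>0\}$, with $g$ in a vector space of dimension $k$, then $V(\F)\le C\sqrt k$.
\end{lemma}

\subsection{Gaussian experiments}

A \emph{signal} is a Borel map $S$ from $\X$ to a separable Hilbert space $\mathcal H$ with $\E\|S(X)\|^2<\infty$. It is observed in white noise. That is, $Y=(Y_j)$ with $Y_j=(S(X),e_j)_{\mathcal H}+Z_j$, where $(e_j)$ is an orthonormal basis and the $Z_j$ are standard normal, independent of each other and of $X$. We define
\[
I(S)=\E\,\KL(\mu^Y\|\mu_0),\qquad \Pi(S)=\text{the law of }\mu^Y,\qquad \Lambda_n(S)=\E\big[(\mu^Y)^{\otimes n}\big].
\]
Thus $I(S)$ is the mutual information $I(X;Y)$. The law $\Pi(S)$ determines the Bayes risk of every decision problem about $X$. In the spirit of \citet{Bla53}, we identify it with the experiment.

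Given $Y$, the unknown is itself a draw from $\mu^Y$. Hence $\Lambda_n(S)$ is also the joint law of $X$ and $n-1$ posterior samples. In particular $\Lambda_1(S)=\mu_0$, and $\Lambda_2(S)$ determines the distribution of the error of a posterior sample. The sequence $(\Lambda_n(S))_{n\ge1}$ determines $\Pi(S)$, by uniqueness in de Finetti's theorem.

All these objects depend on $S$ only through the kernel $(S(x),S(x'))_{\mathcal H}$, because two signals with the same kernel differ by a linear isometry of their closed spans. Observing the direct sum $S\oplus S'$ means observing both signals with independent noises. Standard properties of mutual information give
\begin{equation}\label{eq:basic}
I(S)\le I(S\oplus S')\le I(S)+I(S'),\qquad I(S)\le\tfrac12\E\|S(X)\|^2 .
\end{equation}

We need continuity with respect to the signal. Part (ii) of the next lemma is a form of the Gaussian estimate of \citet{DHR23} with explicit constants; see \citet{PW16} for related bounds.

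\begin{lemma}\label{lem:cont}
Let $S,S'$ be signals with values in the same space, and let $\psi=\frac12\E\|S(X)-S'(X)\|^2$. Then
\begin{itemize}
\item[\rm(i)] $I(\sqrt\theta\,S)\le\theta I(S)$ for every rational $\theta\ge1$;
\item[\rm(ii)] $\big|\sqrt{I(S)}-\sqrt{I(S')}\big|\le\sqrt\psi$;
\item[\rm(iii)] $\W(\Pi(S),\Pi(S'))\le3\sqrt\psi$ and $\dTV(\Lambda_n(S),\Lambda_n(S'))\le3n\sqrt\psi$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $\theta=k/l$, and let $Y^1,Y^2,\dots$ be observations of $S/\sqrt l$ with independent noises. Put $i_j=I(X;Y^1,\dots,Y^j)=I(\sqrt{j/l}\,S)$. The increments $i_{j+1}-i_j=i_1-I(Y^{j+1};Y^1,\dots,Y^j)$ are non-increasing, by exchangeability. Hence $i_k/k\le i_l/l$.

(ii) Let $t\in(0,1)$ be rational. An observation of $S$ can be produced by adding an observation of $S'$ with noise variance $1-t$ to an observation of $S-S'$ with noise variance $t$. By data processing, \eqref{eq:basic} and (i),
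\[
I(S)\le\frac{I(S')}{1-t}+\frac\psi t .
\]
The infimum over $t$ is $(\sqrt{I(S')}+\sqrt\psi)^2$. Now exchange $S$ and $S'$.

(iii) The two joint laws of $(X,Y)$ have Kullback--Leibler divergence $\psi$, so their total variation distance is at most $\sqrt\psi$. The same holds for the two laws of $Y$. By the triangle inequality, the distance $\dTV$ between the two posteriors at the same data has mean at most $2\sqrt\psi$ under either law of $Y$. A maximal coupling of the data proves the first claim. The second follows from $\dTV(\nu^{\otimes n},\nu'^{\otimes n})\le n\,\dTV(\nu,\nu')$.
\end{proof}

\subsection{Bayesian optimal experimental design}

A measurement with setting $d\in\D$, for instance a sensor at the location $d$, returns
\begin{equation}\label{eq:model}
y=\G(x;d)+\eta\in\R^p,\qquad \eta\sim\mathcal N(0,\Gamma),
\end{equation}
where $\Gamma$ is positive definite. We write $\|\cdot\|_\Gamma=\|\Gamma^{-1/2}\cdot\|$. A \emph{design measure} is a finite positive Borel measure $\xi$ on $\D$. Its signal is
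\[
S_\xi(x)=\Gamma^{-1/2}\G(x;\cdot)\in L^2(\xi;\R^p).
\]
We write $U(\xi)=I(S_\xi)$, $\Pi(\xi)=\Pi(S_\xi)$ and $\Lambda_n(\xi)=\Lambda_n(S_\xi)$.

The design $\xi=\sum_iw_i\delta_{d_i}$ observes each $\G(x;d_i)$ with independent noise of covariance $\Gamma/w_i$. Thus $w_i$ is the measurement time, or the number of repetitions, spent on $d_i$. An \emph{exact design} $\delta_{d_1}+\dots+\delta_{d_m}$ consists of $m$ measurements of the form \eqref{eq:model}.

\section{Stability estimates}\label{sec:stability}

\subsection{Assumptions and main results}

For two signals, define the concavity gap
\[
J(S_0,S_1)=2I\Big(\frac{S_0\oplus S_1}{\sqrt2}\Big)-I(S_0)-I(S_1).
\]
The kernel of $S_\xi$ is linear in $\xi$, so
\begin{equation}\label{eq:gap}
J(S_{\xi_0},S_{\xi_1})=2U\Big(\frac{\xi_0+\xi_1}2\Big)-U(\xi_0)-U(\xi_1).
\end{equation}
Our main result says that if little information is gained by dividing the effort between two experiments, then the two experiments are nearly the same.

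\begin{theorem}\label{thm:main}
For every prior, all signals $S_0,S_1$ and all $n\ge1$,
\[
\dH^2\big(\Lambda_n(S_0),\Lambda_n(S_1)\big)\le12\,n^2J(S_0,S_1).
\]
\end{theorem}

We apply it under the following conditions.

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[(A1)] $\D$ is a compact metric space, $\G$ is Borel measurable, and $d\mapsto\G(\cdot;d)$ is continuous from $\D$ to $L^2(\mu_0;\R^p)$.
\item[(A2)] The admissible designs form a non-empty, weakly closed, convex set $\Xi$ of design measures of total mass $b>0$.
\end{itemize}
\end{assumption}

Put $U^*=\sup_\Xi U$, and let $\eps(\xi)=U^*-U(\xi)$ be the \emph{regret} of $\xi$.

\begin{theorem}\label{thm:wellposed}
Let Assumption \ref{ass} hold. Then $U$ attains its maximum on $\Xi$. All maximizers have the same law of the posterior, $\Pi^*$, and hence the same laws $\Lambda_n^*$. For every $\xi\in\Xi$ and $n\ge1$,
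\begin{equation}\label{eq:growth}
\dH^2\big(\Lambda_n(\xi),\Lambda_n^*\big)\le12\,n^2\eps(\xi).
\end{equation}
Moreover, $\W(\Pi(\xi_j),\Pi^*)\to0$ whenever $\xi_j\in\Xi$ and $\eps(\xi_j)\to0$.
\end{theorem}

Now let $\G_N$ be a surrogate observation map that also satisfies (A1). Denote its expected information gain by $U_N$, and put
\begin{equation}\label{eq:psi}
\psi(N)=\frac b2\sup_{d\in\D}\E\|\G(X;d)-\G_N(X;d)\|_\Gamma^2 .
\end{equation}
For every admissible design, $\psi(N)$ bounds the prior mean of the Kullback--Leibler divergence between the two likelihoods.

\begin{theorem}\label{thm:rate}
Let Assumption \ref{ass} hold, and let $\xi_N^*$ be any maximizer of $U_N$ on $\Xi$. Then $\eps(\xi_N^*)\le4\sqrt{U^*\psi(N)}$, and for all $n\ge1$,
\[
\dH\big(\Lambda_n(\xi_N^*),\Lambda_n^*\big)\le7n\,\big(U^*\psi(N)\big)^{1/4}.
\]
\end{theorem}

\begin{remark}
Here $\Lambda_n(\xi_N^*)$ refers to the true model, so it describes the experiment that is actually carried out. By Lemma \ref{lem:cont}, the surrogate predicts this law within $3n\sqrt{\psi(N)}$ in total variation. Inequality \eqref{eq:growth} does not depend on the origin of the regret. It applies equally to errors from Monte Carlo sampling, from discretizing the prior or from stopping an optimizer early, whenever their effect on the regret can be bounded.
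\end{remark}

\subsection{Proof of the main theorems}

\subsubsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

Until the last step, assume that $S_0$ and $S_1$ are bounded and take values in finite-dimensional spaces. For $t\in[0,1]$ let
\[
S_t=\sqrt{1-t}\,S_0\oplus\sqrt t\,S_1,\qquad u(t)=I(S_t).
\]
Write $s=(s_1,\dots,s_k)$ for the coordinates of $S_0\oplus S_1$. Set $w_j(t)=1-t$ for the coordinates of $S_0$ and $w_j(t)=t$ for those of $S_1$. The symmetric bilinear form
\[
\beta(a,a')=\sum_jw_j'\,a_ja_j'
\]
on $\R^k$ does not depend on $t$.

Let $\langle\cdot\rangle$ denote the average over independent samples $x^1,x^2,\dots$ from the posterior of the experiment $S_t$, and let $\E$ average over its data. Define
\[
R_{ll'}=\beta\big(s(x^l)-\langle s\rangle,\ s(x^{l'})-\langle s\rangle\big)\quad(l\ne l'),\qquad Q_n=\sum_{1\le l<l'\le n}R_{ll'} .
\]
Averaging $R_{ll'}$ over either of its two samples gives zero. Therefore the $R_{ll'}$ that belong to different unordered pairs are orthogonal under $\langle\cdot\rangle$. For a bounded Borel function $F$ on $\X^n$ put
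\[
f_F(t)=\E\langle F\rangle=\int F\,\dd\Lambda_n(S_t).
\]

The next lemma is known in substance. The first formula is the Gaussian differentiation rule used in the study of posterior overlaps \citep{Bar21,BP22}. The second is the Hessian formula of \citet{PP09}, which builds on \citet{GSV05}. We include the proof because the exact form matters below.

\begin{lemma}\label{lem:diff}
For $t\in(0,1)$,
\[
f_F'(t)=\E\langle FQ_n\rangle,\qquad h(t):=-u''(t)=\tfrac12\E\langle R_{12}^2\rangle .
\]
\end{lemma}

\begin{proof}
Treat $w\in(0,\infty)^k$ as a free variable, and rescale the data to $Y_j=w_js_j(X)+\sqrt{w_j}Z_j$. With respect to $\gamma_w=\mathcal N(0,\operatorname{diag}w)$, the likelihood and the evidence have densities
\[
L(x)=\exp\sum_j\Big(y_js_j(x)-\tfrac12w_js_j(x)^2\Big),\qquad \mathcal Z=\int L\,\dd\mu_0 .
\]
With $\varphi=\sum_{l\le n}\log L(x^l)-(n-1)\log\mathcal Z$ we have
\[
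\E\langle F\rangle=\iint Fe^{\varphi}\,\dd\mu_0^{\otimes n}\,\dd\gamma_w,\qquad
u=\frac12\sum_jw_j\,\E s_j(X)^2-\int\mathcal Z\log\mathcal Z\,\dd\gamma_w .
\]
The density of $\gamma_w$ solves the heat equation. Differentiating these integrals in $w_j$ therefore amounts to applying $\mathcal L_j=\partial_{w_j}+\frac12\partial_{y_j}^2$ to the integrands. This is justified because $s$ is bounded, so the integrands and their derivatives grow at most exponentially in $y$.

Write $a_l=s_j(x^l)$ and $\bar a=\langle s_j\rangle$. We have $\mathcal L_j\mathcal Z=0$ and $\partial_{y_j}\mathcal Z=\bar a\mathcal Z$. Hence
\[
\partial_{y_j}\varphi=\sum_la_l-(n-1)\bar a,\qquad
\mathcal L_j\varphi=-\frac12\sum_la_l^2+\frac{n-1}2\,\bar a^2,
\]
and so
\[
e^{-\varphi}\mathcal L_je^\varphi=\mathcal L_j\varphi+\frac12(\partial_{y_j}\varphi)^2=\sum_{l<l'}(a_l-\bar a)(a_{l'}-\bar a).
\]
Multiplying by $w_j'$ and summing over $j$ proves the first formula.

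Similarly, $\mathcal L_j(\mathcal Z\log\mathcal Z)=\frac12\bar a^2\mathcal Z$, which gives
\[
u'(t)=\tfrac12\E\,\beta\big(s(X),s(X)\big)-\tfrac12\E\big\langle\beta(s(x^1),s(x^2))\big\rangle .
\]
The first term is constant. By the first formula, $u''(t)=-\frac12\E\langle\beta(s(x^1),s(x^2))R_{12}\rangle$. For fixed data, $\beta(s(x^1),s(x^2))-R_{12}$ is a sum of functions of a single sample, so it is orthogonal to $R_{12}$. This proves the second formula.
\end{proof}

The key observation is that the curvature $h$ controls two derivatives of every $f_F$. The second bound plays the role that self-concordance of $\log\det$ plays for information matrices \citep{NN94}.

\begin{lemma}\label{lem:bounds}
The functions $f_F$ and $u$ belong to $C^2[0,1]$, and
\begin{align}
|f_F'(t)|&\le n\sqrt{h(t)\,f_{F^2}(t)},\label{eq:first}\\
|f_F''(t)|&\le4n^2\|F\|_\infty\,h(t).\label{eq:second}
\end{align}
\end{lemma}

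\begin{proof}
By orthogonality and Lemma \ref{lem:diff},
\begin{equation}\label{eq:Qnorm}
\E\langle Q_n^2\rangle=\binom n2\E\langle R_{12}^2\rangle=n(n-1)h .
\end{equation}
Thus \eqref{eq:first} follows from the Cauchy--Schwarz inequality.

The function $Q_n$ depends on the data through $\langle s\rangle$, so Lemma \ref{lem:diff} cannot be applied to $FQ_n$ directly. We remove this dependence by giving each sample a partner. Define on $\X^{2n}$ the bounded function
\[
T_n=\sum_{1\le l<l'\le n}\beta\big(s(x^l)-s(x^{n+l}),\ s(x^{l'})-s(x^{n+l'})\big),
\]
which depends neither on the data nor on $t$. Averaging over $x^{n+1},\dots,x^{2n}$ turns $T_n$ into $Q_n$. Therefore $f_F'=f_{FT_n}$, and Lemma \ref{lem:diff} with $2n$ samples gives
\[
f_F''=\E\langle FT_nQ_{2n}\rangle .
\]
On the other hand,
\[
T_n=\sum_{1\le l<l'\le n}\big(R_{ll'}-R_{l,n+l'}-R_{n+l,l'}+R_{n+l,n+l'}\big),
\]
and all $4\binom n2$ unordered pairs in this sum are different. Hence
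\begin{equation}\label{eq:Tnorm}
\E\langle T_n^2\rangle=4n(n-1)h .
\end{equation}
By \eqref{eq:Qnorm}, \eqref{eq:Tnorm} and the Cauchy--Schwarz inequality, $|f_F''|\le\|F\|_\infty(2n\sqrt h)(2n\sqrt h)$. This is \eqref{eq:second}.

Finally, $u$ and every function of the form $f_F$ are continuous on $[0,1]$ by Lemma \ref{lem:cont}. The derivatives computed above are again of the form $f_F$, so they extend continuously to the endpoints.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Taylor's formula at $t=\frac12$ gives $J(S_0,S_1)=B_0+B_1$, where
\begin{equation}\label{eq:Jint}
B_0=\int_0^{1/2}t\,h(t)\,\dd t,\qquad B_1=\int_{1/2}^1(1-t)\,h(t)\,\dd t .
\end{equation}
We first compare $t=\frac12$ with $t=1$. The weight $1-t$ vanishes at the endpoint, so \eqref{eq:first} alone does not suffice. We use it on $[\frac12,\frac34]$ and extrapolate with \eqref{eq:second}.

Put $a=n\sqrt{B_1}$. Then
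\[
\int_{1/2}^{3/4}n\sqrt h\,\dd t\le a\Big(\int_{1/2}^{3/4}\frac{\dd t}{1-t}\Big)^{1/2}\le a .
\]
Let $|F|\le1$ and $g=f_{F^2}$. Since $F^4\le F^2$, inequality \eqref{eq:first} applied to $F^2$ gives $|g'|\le n\sqrt{hg}$. Consequently
\[
\sqrt{g(t)}\le\sqrt{g(1/2)}+\frac a2,\qquad t\in[\tfrac12,\tfrac34].
\]
Integration by parts shows that
\[
f_F(1)-f_F(\tfrac12)=2\int_{1/2}^{3/4}f_F'\,\dd t+\int_{1/2}^1\min\{t-\tfrac12,\,1-t\}\,f_F''\,\dd t .
\]
Bounding the first integral by \eqref{eq:first} and the second by \eqref{eq:second}, we obtain
\begin{equation}\label{eq:half}
|f_F(1)-f_F(\tfrac12)|\le2a\Big(\sqrt{g(1/2)}+\frac a2\Big)+4a^2=2a\sqrt{g(1/2)}+5a^2 .
\end{equation}

Let $p_1$ and $p_{1/2}$ be the densities of $\Lambda_n(S_1)$ and $\Lambda_n(S_{1/2})$ with respect to $\mu_0^{\otimes n}$. Choose
\[
F=\frac{p_1-p_{1/2}}{p_1+p_{1/2}},\qquad \Delta=\int\frac{(p_1-p_{1/2})^2}{p_1+p_{1/2}}\,\dd\mu_0^{\otimes n}.
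\]
Then $|F|\le1$, $f_F(1)-f_F(\frac12)=\Delta$ and $g(\frac12)\le\Delta$. So \eqref{eq:half} gives $\Delta\le2a\sqrt\Delta+5a^2$, that is, $\sqrt\Delta\le(1+\sqrt6)a$. Since $\dH^2\le\Delta/2$,
\[
\dH\big(\Lambda_n(S_{1/2}),\Lambda_n(S_1)\big)\le\frac{1+\sqrt6}{\sqrt2}\,n\sqrt{B_1}.
\]
By symmetry, the same holds with $S_0$ and $B_0$ in place of $S_1$ and $B_1$. The triangle inequality and $\sqrt{B_0}+\sqrt{B_1}\le\sqrt{2(B_0+B_1)}$ give
\[
\dH\big(\Lambda_n(S_0),\Lambda_n(S_1)\big)\le(1+\sqrt6)\,n\sqrt{J(S_0,S_1)},
\]
and $(1+\sqrt6)^2<12$.

For general signals, approximate $S_0$ and $S_1$ in mean square by signals with finitely many values. Both sides of the inequality converge, by Lemma \ref{lem:cont} (ii) and (iii).
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:wellposed}}

Suppose that $\xi_j\to\xi$ weakly in $\Xi$. As $\D$ is compact, there are couplings $\kappa_j$ of $\xi_j$ and $\xi$ under which the mean distance between the two coordinates tends to zero. Both $S_{\xi_j}$ and $S_\xi$ can be regarded, without changing their kernels, as signals with values in $L^2(\kappa_j;\R^p)$. Their mean square distance is then
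\[
\int\E\|\G(X;d)-\G(X;d')\|_\Gamma^2\,\dd\kappa_j(d,d'),
\]
which tends to zero by (A1). By Lemma \ref{lem:cont}, $U(\xi_j)\to U(\xi)$ and $\W(\Pi(\xi_j),\Pi(\xi))\to0$. Since $\Xi$ is weakly compact, $U$ has a maximizer $\xi^*$.

Let $\xi\in\Xi$. By (A2), $U((\xi+\xi^*)/2)\le U^*$, so \eqref{eq:gap} yields
\begin{equation}\label{eq:Jeps}
J(S_\xi,S_{\xi^*})\le\eps(\xi).
\end{equation}
Theorem \ref{thm:main} now gives \eqref{eq:growth} with $\Lambda_n^*=\Lambda_n(\xi^*)$. If $\xi$ is another maximizer, then $\Lambda_n(\xi)=\Lambda_n^*$ for all $n$, and hence $\Pi(\xi)=\Pi(\xi^*)$.

If $\eps(\xi_j)\to0$, every subsequence of $(\xi_j)$ has a further subsequence that converges weakly to a maximizer. Along it $\Pi(\xi_j)\to\Pi^*$ in $\W$. This proves the last claim. \qed

\subsubsection{Proof of Theorem \ref{thm:rate}}

By Lemma \ref{lem:cont} (ii), $|\sqrt U-\sqrt{U_N}|\le\sqrt{\psi(N)}$ on $\Xi$. Since $U_N(\xi_N^*)\ge U_N(\xi^*)$, it follows that $\sqrt{U^*}-\sqrt{U(\xi_N^*)}\le2\sqrt{\psi(N)}$. Multiplying by $\sqrt{U^*}+\sqrt{U(\xi_N^*)}\le2\sqrt{U^*}$ bounds the regret. The second claim follows from \eqref{eq:growth} and $\sqrt{48}<7$. \qed

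\section{Other utilities, design measures and exact designs}\label{sec:conseq}

Assumption \ref{ass} is in force throughout this section, and $\xi^*$ denotes a maximizer of $U$ on $\Xi$.

We say that an observation map has \emph{rank at most $r$} if it has the form $\tilde\G(x;d)=A(d)\phi(x)$, with $\phi\in L^2(\mu_0;\R^r)$ and $A:\D\to\R^{p\times r}$ continuous. The map $\phi$ may be non-linear. The kernel of a design $\xi$ is then
\begin{equation}\label{eq:H}
\phi(x)^\top H_\xi\,\phi(x'),\qquad H_\xi=\int A^\top\Gamma^{-1}A\,\dd\xi .
\end{equation}
Let $\rho_r$ be the infimum of the error $\frac12\sup_d\E\|\G(X;d)-\tilde\G(X;d)\|_\Gamma^2$ over all such maps.

\subsection{Other utilities}

A design chosen for its information gain is often used afterwards for a specific task. For a Borel map $q$ from $\X$ to a separable Hilbert space with $\E\|q(X)\|^4<\infty$, put
\[
\mathcal R_q(\xi)=\E\big\|q(X)-\E[q(X)\mid Y]\big\|^2,\qquad M_q(\xi)=\int\|q(x^1)-q(x^2)\|^4\,\dd\Lambda_2(\xi).
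\]
Note that $M_q(\xi)\le16\,\E\|q(X)\|^4$. For a loss $\ell(a,x)\in[0,1]$ that is Borel in $x$, where $a$ ranges over a set of actions, put
\[
\mathcal R_\ell(\xi)=\E\inf_a\int\ell(a,x)\,\mu^Y(\dd x).
\]
The infimum is $1$-Lipschitz in $\mu^Y$ for $\dTV$. Hence $|\mathcal R_\ell(\xi)-\mathcal R_\ell(\xi^*)|\le\W(\Pi(\xi),\Pi^*)$ for every such loss.

\begin{theorem}\label{thm:risk}
Let $\xi\in\Xi$ and $\eps=\eps(\xi)$.
\begin{itemize}
\item[\rm(i)] For $q$ as above, $|\mathcal R_q(\xi)-\mathcal R_q(\xi^*)|\le7\big(M_q(\xi)+M_q(\xi^*)\big)^{1/2}\eps^{1/2}$.
\item[\rm(ii)] For a loss in $[0,1]$ with $k$ actions, $|\mathcal R_\ell(\xi)-\mathcal R_\ell(\xi^*)|\le C\sqrt{\log2k}\;\eps^{1/4}$.
\item[\rm(iii)] For every $r\ge1$,
\[
\W(\Pi(\xi),\Pi^*)\le C\sqrt r\,\Big(\eps+\sqrt{U^*b\rho_r}+b\rho_r\Big)^{1/4}.
\]
In particular, if $\G$ has rank at most $r$, every Bayes risk with loss in $[0,1]$ changes by at most $C\sqrt r\,\eps^{1/4}$.
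\end{itemize}
\end{theorem}

The proof approximates the posterior by its samples, on all dyadic sample sizes at once.

\begin{lemma}\label{lem:chain}
Let $S_0,S_1$ be signals and $J=J(S_0,S_1)$. Let $\Phi$ be a measurable function of probability measures on $\X$ that is $1$-Lipschitz for $\|\cdot\|_\F$, where $V(\F)<\infty$. Then
\[
\Big|\int\Phi\,\dd\Pi(S_0)-\int\Phi\,\dd\Pi(S_1)\Big|\le C\,V(\F)\,J^{1/4}.
\]
\end{lemma}

\begin{proof}
Write $V=V(\F)$. Let $F_j$ be the value of $\Phi$ at the empirical measure of the first $2^j$ posterior samples, and let $\E_i$ be the expectation over data and samples under $S_i$. Conditioning on the data gives $\E_i(F_j-\Phi(\mu^Y))^2\le V^22^{-j}$. Hence $\E_i(F_j-F_{j-1})^2\le CV^22^{-j}$. By \eqref{eq:CS} and Theorem \ref{thm:main} with $n=2^j$,
\[
\big|(\E_0-\E_1)(F_j-F_{j-1})\big|\le CV2^{j/2}\sqrt J .
\]
Also $\E_0F_0=\E_1F_0$, because $\Lambda_1=\mu_0$ for both signals. Summing over $1\le j\le l$, we bound the difference in the lemma by
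\[
CV2^{l/2}\sqrt J\;\mathbf 1_{\{l\ge1\}}+2V2^{-l/2}.
\]
If $0<J\le1$, choose $l$ with $2^l\le J^{-1/2}<2^{l+1}$. If $J>1$, take $l=0$. If $J=0$, let $l\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
(i) We have $\mathcal R_q(\xi)=\frac12\int\|q(x^1)-q(x^2)\|^2\,\dd\Lambda_2(\xi)$. Apply \eqref{eq:CS} and \eqref{eq:growth} with $n=2$.

(ii) Apply Lemma \ref{lem:chain} with $\F=\{\ell(a,\cdot)\}_a$ and $\Phi(\nu)=\min_a\int\ell(a,\cdot)\,\dd\nu$. Then use Lemma \ref{lem:emp} (i) and \eqref{eq:Jeps}.

(iii) Let $\tilde\G$ have rank at most $r$ and error $\rho$, and mark its objects with a tilde. Under $\xi$ and $\xi^*$, its posteriors lie in the family $\mathcal E$ of probability measures with $\mu_0$-density proportional to
\[
\exp\big(\theta\cdot\phi-\tfrac12\phi^\top H\phi\big),\qquad\theta\in\R^r,\quad H\in\{H_\xi,H_{\xi^*}\}.
\]
Choose a countable $\dTV$-dense subset $\mathcal E_0\subset\mathcal E$. Following \citet{Yat85}, let $\F$ consist of the indicators of the sets $\{\dd\nu/\dd\mu_0>\dd\nu'/\dd\mu_0\}$ with $\nu,\nu'\in\mathcal E_0$. Then $\|\nu-\nu'\|_\F=\dTV(\nu,\nu')$ on $\mathcal E_0$, and hence on $\mathcal E$. These sets have the form $\{g>0\}$, with $g$ in the span of $1,\phi_1,\dots,\phi_r$ and $\phi^\top(H_\xi-H_{\xi^*})\phi$. So $V(\F)\le C\sqrt r$ by Lemma \ref{lem:emp} (ii).

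If $\Phi$ is $1$-Lipschitz for $\dTV$, then $\nu\mapsto\inf_{\nu'\in\mathcal E_0}\{\Phi(\nu')+\|\nu-\nu'\|_\F\}$ is measurable, is $1$-Lipschitz for $\|\cdot\|_\F$ and agrees with $\Phi$ on $\mathcal E$. Lemma \ref{lem:chain} and duality give
\[
\W\big(\tilde\Pi(\xi),\tilde\Pi(\xi^*)\big)\le C\sqrt r\,J(\tilde S_\xi,\tilde S_{\xi^*})^{1/4}.
\]
By Lemma \ref{lem:cont} (ii), $|U-\tilde U|\le2\sqrt{U^*b\rho}+b\rho$ on $\Xi$. With \eqref{eq:gap} and \eqref{eq:Jeps}, this gives
\[
J(\tilde S_\xi,\tilde S_{\xi^*})\le\eps+8\sqrt{U^*b\rho}+4b\rho .
\]
By Lemma \ref{lem:cont} (iii), removing the tildes from the two laws costs at most $6\sqrt{b\rho}$. This is at most $6(b\rho)^{1/4}$ if $b\rho\le1$, and otherwise the claimed bound follows from $\W\le1$. Finally, let $\rho$ tend to $\rho_r$.
\end{proof}

\subsection{Design measures}

Different design measures can define the same experiment, so in general they can only be compared in a seminorm. Let $K(d,d')$ be the prior cross-covariance matrix of $\Gamma^{-1/2}\G(X;d)$ and $\Gamma^{-1/2}\G(X;d')$. For a finite signed measure $\zeta$ on $\D$, put
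\[
\|\zeta\|_K^2=\iint\|K(d,d')\|_{\mathrm{HS}}^2\,\dd\zeta(d)\,\dd\zeta(d'),
\]
where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert--Schmidt norm.

\begin{proposition}\label{prop:measure}
Suppose that $\|\G(x;d)-\G(x';d)\|_\Gamma\le B$ for all $x,x',d$. Then for all $\xi\in\Xi$,
\[
\|\xi-\xi^*\|_K^2\le8e^{3bB^2/2}\eps(\xi).
\]
In particular, $\|\xi_N^*-\xi^*\|_K=\mathcal O(\psi(N)^{1/4})$.
\end{proposition}

\begin{proof}
Use the notation of Section \ref{sec:proofmain} for finite-dimensional signals $S_0,S_1$ whose ranges have diameter at most $\sqrt bB$. Let $\pi(y|x)$ and $\pi(y)$ be the likelihood and the evidence of $S_t$. Then
\[
\int\pi(y|x^1)\log\frac{\pi(y|x^l)}{\pi(y)}\,\dd y\ge-\KL\big(\pi(\cdot|x^1)\,\|\,\pi(\cdot|x^l)\big)\ge-\frac{bB^2}2 .
\]
By Jensen's inequality,
\[
\frac{\dd\Lambda_4(S_t)}{\dd\mu_0^{\otimes4}}=\int\pi(y|x^1)\prod_{l=2}^4\frac{\pi(y|x^l)}{\pi(y)}\,\dd y\ge e^{-3bB^2/2}.
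\]
Let $k_i$ be the kernel of the centred signal $S_i-\E S_i(X)$. By \eqref{eq:Tnorm} with $n=2$, and by the same orthogonality under the prior,
\[
8h(t)=\int T_2^2\,\dd\Lambda_4(S_t)\ge e^{-3bB^2/2}\int T_2^2\,\dd\mu_0^{\otimes4}=4e^{-3bB^2/2}\|k_1-k_0\|_{L^2(\mu_0^{\otimes2})}^2 .
\]
Now \eqref{eq:Jint} gives $\|k_1-k_0\|^2\le8e^{3bB^2/2}J(S_0,S_1)$. This extends to infinite-dimensional signals by orthogonal projections, which do not increase the diameter. For $S_0=S_{\xi^*}$ and $S_1=S_\xi$, Fubini's theorem gives $\|k_1-k_0\|=\|\xi-\xi^*\|_K$. We conclude by \eqref{eq:Jeps} and Theorem \ref{thm:rate}.
\end{proof}

\begin{remark}
If $\|\cdot\|_K$ is a norm, the proposition shows that the optimal design measure is itself unique. By the Schur product theorem, this is the case for finitely many scalar sensors whose readings have a non-singular prior covariance matrix.
\end{remark}

\subsection{Exact designs}

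Exact designs do not form a convex set. However, the constant in \eqref{eq:growth} does not deteriorate as measurements are added, so a bound on the rounding error is enough. Let $b=m$ be an integer, and let $\Xi$ consist of all design measures of mass $m$. The quantities $U^*$, $\Lambda_n^*$, $\psi(N)$ and $\eps$ refer to this class.

\begin{theorem}\label{thm:exact}
Let $\xi$ maximize $U_N$ among exact designs with $m$ measurements. Then for every $r\ge1$ and $n\ge1$,
\[
\frac{\dH^2(\Lambda_n(\xi),\Lambda_n^*)}{12n^2}\le\eps(\xi)\le\frac{2r^2}mU^*+4\sqrt{U^*m\rho_r}+4\sqrt{U^*\psi(N)} .
\]
Suppose in addition that $\rho_r\le C_0\exp(-c_0r^\alpha)$ for some $C_0,c_0,\alpha>0$ and all $r$. Then, as $m\to\infty$ with the model fixed, all maximizers of $U$ among exact designs satisfy
\[
\eps(\xi)=\mathcal O\big(m^{-1}(\log m)^{1+3/\alpha}\big).
\]
\end{theorem}

\begin{proof}
The first inequality is \eqref{eq:growth}. For the second we use the classical rounding argument \citep[see][]{Puk06}. Let $\tilde\G$ have rank at most $r$ and error $\rho$, and put $k=r(r+1)/2+1\le2r^2$. We may assume $k<m$, since $\eps(\xi)\le U^*$.

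By Carath\'eodory's theorem, some measure of mass $m-k$ with at most $k$ atoms has the same matrix \eqref{eq:H} as $(1-k/m)\xi^*$. Round its weights up to integers, and add arbitrary measurements until there are $m$. By \eqref{eq:basic} and Lemma \ref{lem:cont} (i), the resulting exact design $\xi'$ satisfies
\[
\tilde U(\xi')\ge\tilde U\big((1-k/m)\xi^*\big)\ge(1-k/m)\,\tilde U(\xi^*).
\]
Since $U_N(\xi)\ge U_N(\xi')$, four applications of Lemma \ref{lem:cont} (ii) give
\[
\sqrt{U(\xi)}\ge\sqrt{(1-k/m)U^*}-2\sqrt{m\rho}-2\sqrt{\psi(N)} .
\]
Use $\max\{a-a',0\}^2\ge a^2-2aa'$ for $a,a'\ge0$, and let $\rho$ tend to $\rho_r$.

For the last claim, take $\G_N=\G$ and choose $r=\mathcal O((\log m)^{1/\alpha})$ and $\tilde\G$ with $\rho\le m^{-3}$. The signal $\tilde S_{\xi^*}$ lies in a space of dimension at most $r$ and has mean square norm $\mathcal O(m)$. Since Gaussian laws maximize entropy at a given second moment, $\tilde U(\xi^*)=\mathcal O(r\log m)$. By Lemma \ref{lem:cont} (ii), $U^*=\mathcal O(r\log m)$ as well. Insert this in the first bound.
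\end{proof}

\begin{remark}
The decay condition holds with $\alpha=1/k$ if $\D$ is a box in $\R^k$ and $\G(x;\cdot)$ extends holomorphically to a fixed complex neighbourhood of $\D$, with supremum norm in $L^2(\mu_0)$. This follows by truncating the Chebyshev expansion in $d$. For such models, any two optimal placements of $m$ sensors have laws $\Lambda_n$ within Hellinger distance $\mathcal O(nm^{-1/2})$, up to powers of $\log m$. Neither identifiability nor regularity in $x$ is required.
\end{remark}

\section{Examples}\label{sec:examples}

In this section $p=1$, $\Gamma=1$ and $e(d)=(\cos d,\sin d)$.

\begin{example}[Sharpness]\label{ex:sharp}
Let $\mu_0=\mathcal N(0,\operatorname{diag}(2,1))$, $\D=[-1,1]$ and $\G(x;d)=e(d)\cdot x$. Admit all design measures of mass $b=\frac12$. In a linear Gaussian model, concavity of $\log\det$ shows that a design is optimal if it is supported where the posterior variance $v(d)$ of $\G(X;d)$ is largest. The design $\xi^*=\frac12\delta_0$ has posterior covariance equal to the identity. Thus $v\equiv1$, and $\xi^*$ is optimal.

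For small $\tau>0$, let $\xi_\tau=\frac14(\delta_\tau+\delta_{-\tau})$ and $\lambda=\frac12\sin^2\tau$. The posterior precision is $\operatorname{diag}(1-\lambda,1+\lambda)$, so
\[
\eps(\xi_\tau)=-\tfrac12\log(1-\lambda^2),\qquad v(d)=\frac{\cos^2d}{1-\lambda}+\frac{\sin^2d}{1+\lambda},\qquad \max_dv(d)-v(\tau)=\frac{4\lambda^2}{1-\lambda^2}.
\]
Define the surrogate
\[
\G_N(x;d)=\min\big\{1,\sqrt{v(\tau)/v(d)}\big\}\,\G(x;d).
\]
It agrees with $\G$ at $d=\pm\tau$, and its posterior variance under $\xi_\tau$ is $\min\{v(d),v(\tau)\}$. Hence $\xi_\tau$ maximizes $U_N$, while $\psi(N)\le C\lambda^4$.

Under $\xi_\tau$, the second coordinates of the posterior samples are jointly Gaussian with unit variances and correlations $\lambda/(1+\lambda)$. Under $\xi^*$ they are independent. Comparing the laws of their sums gives
\[
\dH(\Lambda_n(\xi_\tau),\Lambda_n^*)\ge cn\lambda,\qquad2\le n\le1/\lambda .
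\]
So \eqref{eq:growth} and Theorem \ref{thm:rate} are attained up to constants. The least squares risk for $x_2$ changes by $\lambda/(1+\lambda)$, which is of order $\eps^{1/2}$. The probability of misjudging the sign of $x_2$ changes by $\pi^{-1}\arctan\sqrt\lambda$, which is of order $\eps^{1/4}$. Thus the powers of $\eps$ in Theorem \ref{thm:risk} are sharp. So is the rate $\psi(N)^{1/8}$ that Theorems \ref{thm:rate} and \ref{thm:risk} (ii) give together.

Now take $k$ independent copies of the unknown, each with its own set of sensors, and total mass $k/2$. The same criterion shows that the $k$-fold copies of $\xi^*$ and $\xi_\tau$ maximize $U$ and $U_N$, respectively. Here $U^*=\frac k2\log2$, $\psi(N)\le Ck\lambda^4$ and $\dH^2\ge c\min\{1,kn^2\lambda^2\}$. The power of $U^*$ in Theorem \ref{thm:rate} is therefore sharp too.

Finally, let $\lambda=1/k$, so that the regret tends to zero as $k\to\infty$. Let $z\in\R^k$ collect the second coordinates, and consider the loss $\mathbf 1_{\{a\cdot z<0\}}$ with unit vectors $a$ as actions. Under the optimal design the risk is $\frac12$. Under the perturbed design the norm of the posterior mean of $z$ tends to $1$ in probability, so the risk tends to $\mathbb P(\mathcal N(0,1)<-1)$. Hence Theorem \ref{thm:risk} (iii) must depend on $r$. We do not claim that the factor $\sqrt r$ is optimal.
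\end{example}

\begin{example}[No rate for a single sensor]
Let $\mu_0$ be standard normal on $\R^2$, $\D=[0,1]$ and $\G(x;d)=(1-\omega(d))\,e(d)\cdot x$. Here $\omega$ is continuous and strictly increasing, with $\omega(0)=0$ and $\omega(1)\le\frac12$. Among the designs $\delta_d$, the only maximizer of $U$ is $\delta_0$.

Replacing $\omega$ by $\max\{\omega,\omega(\tau)\}$ gives a surrogate with $\psi(N)=\frac12\omega(\tau)^2$, for which $\delta_\tau$ is optimal among these designs. Inequality \eqref{eq:CS}, applied to the product of the first coordinate of $x^1$ and the second coordinate of $x^2$, gives $\dH(\Lambda_2(\delta_\tau),\Lambda_2(\delta_0))\ge c\tau$. Since $\omega$ can vanish arbitrarily fast at $0$, there is no general rate without convexity, either for the locations or for the experiments.
\end{example}

\begin{example}[Least squares design need not be well-posed]
Let $\mu_0$ be standard normal on $\R^2$, $\D=\{1,2\}$, $\G(x;d)=x_d$, $b=\frac12$ and $q(x)=(x_1^2,x_2^2)$. The design with weights $w_1,w_2$ has
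\[
\mathcal R_q=4-2\sum_{i=1}^2\Big(\frac{w_i}{1+w_i}\Big)^2 .
\]
The function $(w/(1+w))^2$ is strictly convex on $[0,\frac12]$. Therefore $\mathcal R_q$ is minimized exactly at $\frac12\delta_1$ and $\frac12\delta_2$, which are different experiments. An arbitrarily small attenuation of either sensor makes the other one the unique optimum.
\end{example}

\section{Conclusion}

For Gaussian noise, the expected information gain is strongly concave with respect to the laws of posterior samples, with a constant that does not depend on the model. Under Assumption \ref{ass}, this makes the optimal experiment unique and gives the sharp rate $\psi^{1/4}$ for surrogate-optimal designs. The conclusion carries over to many other Bayes risks and, with a rounding error, to exact designs.

The argument uses the Gaussian structure in an essential way, since concavity can fail for other channels \citep{KM24}. It remains open whether an approximate version holds for many measurements with a smooth non-Gaussian likelihood. We have not treated adaptive designs, and the best dependence on the rank in Theorem \ref{thm:risk} (iii) is also open.

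\end{document}
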